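# Selecting a Match in Equilibrium: The Cost of Selfish Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Can agents who search for partners selfishly do about as well as agents who follow a centrally designed rule? We study this question in the dynamic matching market of Agarwal, Cole and Tao, where $n$ agents enter per step, stay for at most $T$ steps, and receive random proposals. For large $n$, the least achievable average loss in this market is $\Theta(T\sqrt T)$, but the strategy known to achieve it disregards incentives.

We consider equilibria in which each agent compares a proposal with the value of searching further, taking the evolution of the market as given. The population is either finite, with $n\ge T^{30}$, or a continuum. Our main result concerns *gender-blind* equilibria, in which men and women use a common rule, computed from the average of their two proposal distributions. Starting from an empty market, every such equilibrium has expected average loss $O(T\sqrt T)$ in every window of $T$ steps. Thus their price of anarchy is constant. No steady state is assumed: the equilibrium may cycle or respond to random shocks. From an arbitrary starting state, the same bound holds after $T^{11}$ steps.

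When the two sides may use different rules, we show that the expected average loss from an empty start is $O(T^{19/10})$, which is still a vanishing fraction of an agent's utility.

## 1 Introduction

How much is lost when people decide for themselves when to stop looking for a partner? Someone who turns down a proposal sends the other party back to the market. Both become older and less desirable, and both use up meetings that others could have had. A selfish agent ignores all of these costs except his own.

Agarwal, Cole and Tao [ACT21] introduced a model in which such costs can be measured. Agents have common values and finite lifetimes. An agent's loss is the amount by which he falls short of a lifelong match with an equal. Utilities have order $T^2$. They proved that any behavior incurs average loss $\Omega(T\sqrt T)$, and that a particular strategy achieves $O(T\sqrt T)$ if everyone follows it. This strategy partitions the agents into strips and forbids matches between strips. It therefore requires agents to refuse partners who are better than any they will later obtain.

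This leaves the following question:

<p align="center"><i>What is the loss when every agent uses the decision rule that is best for him?</i></p>

Solving for the equilibria appears hopeless. The best rule depends on an agent's value, his age, and the future of a population that is itself shaped by the rules. Nor can we assume that the market settles down; the simulations in [ACT21] show persistent fluctuations even under fixed rules.

We bound the loss without solving for the equilibria. In a large market, where agents neglect their own influence and the two sides use a common rule, every equilibrium is within a constant factor of the best possible outcome.

The proof rests on two observations. The first is that an agent can wait and then imitate a slightly less attractive newcomer. This limits how much the proposals he would pass up can be worth, and so limits how many agents can be willing to match far below their own value. The second is that an excess of men over women moves through the pool like a token passed from partner to partner. In equilibrium, a simple potential of this token is a supermartingale, which forces imbalances out of the market in polynomial time.

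**Roadmap.** Section 2 defines the market and its equilibria, and Section 3 states the results. Section 4 gives two comparison lemmas, and Section 5 the lower bound. The main upper bound is in Section 6, and the bound without symmetry is in Section 7. Section 8 lists open problems. The more routine proofs are in the appendix.

### 1.1 Related Work

The closest work is [ACT21], from which we take the model, the loss, and the lower bound argument. We also use its idea of treating imbalance as a quantity that matching redistributes linearly. Its upper bound holds with high probability over polynomial horizons and needs only $n\ge T^3\,\mathrm{polylog}\,n$. Ours is in expectation and needs larger $n$, but it covers selfish behavior and all horizons.

Work on equilibrium search with non-transferable utility can be divided by its treatment of time. Most of it assumes a steady state. Burdett and Coles [BC97] and Smith [Smi06] describe the resulting segregation into classes. Adachi [Ada03] and Lauermann and Nöldeke [LN14] ask whether steady states approach stable matchings as frictions vanish. The latter show that this is guaranteed exactly when the stable matching is unique. These are limit theorems, and their agents do not age.

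Outside the steady state, Damiano, Li and Suen [DLS05] study a market without entry. Wu [Wu15] shows that in a finite market without entry, instability and delay can survive vanishing frictions. Bonneton and Sandmann [BS25] give conditions under which higher types are more selective in non-stationary equilibria. We know of no earlier rate of convergence to the frictionless outcome that covers non-stationary equilibria of a search market with entry.

Imitation arguments are standard in this literature, as is the rescaling of multiplicative payoffs used in Section 6.6 (see [BS25, Smi06]). We also use the covering proof of the Hardy–Littlewood maximal inequality.

## 2 The Model

At each step $t=1,2,\dots$, $n$ agents enter a pool. Independently, each is a man or a woman with equal probability and has a value uniform in $\{T,\dots,2T-1\}$. An agent's *type* is $\theta=(g,v,a)$, giving gender, value and age. Entrants have age $0$. We omit $g$ when it plays no role.

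After entry, a uniformly random maximal pairing of men with women is proposed. A pair matches and leaves if both members accept. Everyone else ages by one, and those reaching age $T$ leave with utility $0$. A match with $\theta'=(g',v',a')$ gives $\theta$ utility $T\cdot u(\theta,\theta')$, where
$$u(\theta,\theta')=v'\Big(1-\frac{\max\{a,a'\}}{T}\Big).$$
The *loss* of an agent of value $v$ is $(vT-\text{utility})^+$.

Let $N_t(\theta)$ count the agents of type $\theta$ after entry at step $t$, and let $M_t$ be the size of the larger side. An agent is proposed a given type $\theta'$ of the other gender with probability $N_t(\theta')/M_t$. In the *continuum* version, $N_t$ is a mass, and the numbers of entries and matches equal their expectations.

**Equilibrium.** Let $\mathcal F_t$ be the public history after entry at step $t$. It contains the pools so far, and may contain any random signals that reveal nothing about future entries, pairings or tie-breaking coins.

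Type $\theta$ accepts $\theta'$ with an $\mathcal F_t$-measurable probability $\alpha_t(\theta,\theta')$, which depends on $\theta'$ only through $u(\theta,\theta')$. Agents expect to be proposed $\theta'$ with probability $q_t(\theta')$, specified below. Put $V_t(g,v,T)=0$, and define the *reservation utility* $r$, the *expected surplus* $S$ and the *expected utility* $V$ by
$$
\begin{aligned}
r_t(g,v,a)&=E[V_{t+1}(g,v,a+1)\mid\mathcal F_t],\\
S_t(\theta)&=\sum_{\theta'}q_t(\theta')\,\alpha_t(\theta',\theta)\,\big(u(\theta,\theta')-r_t(\theta)\big)^+,\\
V_t(\theta)&=r_t(\theta)+S_t(\theta).
\end{aligned}\tag{1}
$$
The sum is over the other gender. The equilibrium condition is that $\alpha_t(\theta,\theta')=1$ if $u(\theta,\theta')>r_t(\theta)$, and $\alpha_t(\theta,\theta')=0$ if $u(\theta,\theta')<r_t(\theta)$. We consider two cases.

- In an **informed equilibrium**, $q_t=N_t/M_t$.
- In a **gender-blind equilibrium**, $\alpha_t$ does not depend on gender, and
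$$q_t(g,v,a)=\frac{N_t(\text{man},v,a)+N_t(\text{woman},v,a)}{2M_t}.$$

In (1), an agent takes the evolution of the market as given. This is exact in the continuum, and is a large-market assumption in the finite model. In a continuum that starts empty, the gender-blind equilibria are exactly the informed equilibria in which both sides use the same rule. Equilibria of both kinds exist (Appendix A).

## 3 Results

All results assume that
$$T\text{ exceeds an absolute constant, and either } n\ge T^{30}\text{ or the market is a continuum.}\tag{2}$$
All implied constants are absolute. We begin with the lower bound of [ACT21], in the form we need.

**Theorem 3.1.** *Suppose (2) holds, the pool starts empty, and $\tau\ge2T$. Whatever strategies are used, the agents entering in the first $\tau$ steps have expected average loss $\Omega(T\sqrt T)$.*

Our main result is a matching bound for selfish agents.

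**Theorem 3.2.** *Suppose (2) holds and the pool starts empty. In every gender-blind equilibrium, the agents entering in any window of $T$ consecutive steps have expected average loss $O(T\sqrt T)$ and expected average waiting time $O(\sqrt T)$.*

So over any horizon $\tau\ge2T$, the worst gender-blind equilibrium is within a constant factor of the best strategy profile. Averaging over genders costs the agents almost nothing. Under the same hypotheses, an entrant who optimized against $N_t/M_t$ instead would gain $O(1/\sqrt T)$ in expectation, on a utility of order $T^2$ (Appendix C).

The market also recovers from arbitrary disturbances. The next theorem is a counterpart, for equilibrium play, of the stability that [ACT21] conjectures for its strip strategy.

**Theorem 3.3.** *Suppose (2) holds and the initial pool is arbitrary. In every gender-blind equilibrium, the bounds of Theorem 3.2 hold for all windows that begin at step $T^{11}$ or later.*

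Without symmetry we obtain a weaker bound, which we do not claim is tight.

**Theorem 3.4.** *Suppose (2) holds and the pool starts empty. In every informed equilibrium, the agents entering in any window of $T$ consecutive steps have expected average loss $O(T^{19/10})$.*

## 4 Preliminaries

From now on utilities and losses are divided by $T$. Thus $u,r,V\in[0,2T)$, and the target loss is $O(\sqrt T)$.

Let $\mu_t(\theta,\theta')=\alpha_t(\theta,\theta')\alpha_t(\theta',\theta)$. A *test agent* is an imaginary agent who does not affect the market. At each step he draws a proposal from $q_t$ using private randomness, and matches with probability $\mu_t$. His total match probability at step $t$ is
$$p_t(\theta)=\sum_{\theta'}q_t(\theta')\mu_t(\theta,\theta').$$
By backward induction, his expected utility given $\mathcal F_t$ is $V_t(\theta)$, and no other acceptance rule gives him more.

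The following lemmas hold for both kinds of equilibria. They are proved in Appendix B.

**Lemma 4.1.** *$V_t(v,a)$ and $r_t(v,a)$ are nondecreasing in $v$ and nonincreasing in $a$.*

**Lemma 4.2.** *Let $s\ge1$, $v-4s\ge T$ and $0\le k\le T/4$. Let $I$ indicate that a test agent of value $v-4s$ entering at step $t$ is still present at age $k$. Then*
$$V_t(v,s)\ge V_t(v-4s,0)-2s-E\big[I\cdot\big(V_{t+k}(v,k)-V_{t+k}(v,k+s)\big)\mid\mathcal F_t\big].$$

Define
$$X_t(v)=(v-V_t(v,0))^++2T\Pr\big[\text{a test agent of value $v$ entering at $t$ reaches age }\lfloor T/4\rfloor\mid\mathcal F_t\big].$$
Lemma 4.2 with $k=\lfloor T/4\rfloor$ gives
$$v-V_t(v,s)\le6s+X_t(v-4s)\qquad\text{whenever }v-4s\ge T.\tag{3}$$

## 5 Lower Bound on the Loss for Any Strategy

*Proof of Theorem 3.1.* We follow [ACT21]. Let $w=\lfloor\sqrt T/8\rfloor$, and consider the agents entering at one step. Except with exponentially small probability, at most $2n/T$ of them have any given value.

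At any step, the probabilities of being proposed a value within $w$ of one's own, summed over all genders and values, total at most $2(2w+1)$. So the expected number of these agents who receive such a proposal in their first $w$ steps is at most $4w(2w+1)n/T+o(n)\le n/2$.

Each of the others either reaches age $w$, or matches across a value difference above $w$. Then the higher-valued member of the couple, or the agent himself if he never matches, loses at least $w$. Each such loss is counted at most twice. The partners of those entering in the first $\tau-T$ steps enter in the first $\tau$ steps. Hence the expected average loss is at least $w(\tau-T)/4\tau\ge w/8$. ∎

## 6 Upper Bound on the Loss in a Gender-Blind Equilibrium

Let $t_0$ be the first step of the window. We draw one test agent at random. His gender and value $v$ are uniform, and his entry step $t\ge1$ has probability
$$\pi_t\propto e^{-|t-t_0|/4T}.$$
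Expectations now include this choice of $t$ and $v$; a fixed step is denoted by $\sigma$. We have $\pi_t=O(1/T)$ everywhere, and $\pi_t=\Omega(1/T)$ on the window.

We will often replace $t$ by $t+k$ with $|k|\le T$, or replace $v$ by its image under an at most two-to-one map. This increases the expectation of a nonnegative quantity by at most a constant factor. We call this *shifting*.

Let $u$ be the test agent's utility and $a$ his age on leaving. Let $v'$ and $a'$ be his partner's value and age, and put $m=\max\{a,a'\}$. If he never matches, put $v'=v$ and $a=a'=T$. In all cases
$$T-m\le u=v'(1-m/T)\le v'-m.\tag{4}$$

**Outline of the proof of the upper bound.** Write $V=V_t(v,0)$, and define the *deficit* and the *truncated deficit* by
$$D=E(v-V)^+,\qquad\Gamma=E\big(v-\max\{V,T\}\big)^+ .$$
Section 6.1 bounds the loss by $O(D+1)$, and Section 6.2 shows that $D=O(\Gamma+\sqrt T)$. Sections 6.3–6.5 show that $\Gamma$ is at most an arbitrarily small multiple of $D$, plus $O(\sqrt T)$. Section 6.6, which is independent of the others, bounds the imbalance between men and women.

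We first relate test agents to the real pool. For each gender, let $f_\sigma(v,0)=1/T$ and
$$f_{\sigma+1}(v,a+1)=(1-p_\sigma(v,a))f_\sigma(v,a),$$
with $f_1(v,a)=0$ for $a>0$. Thus $Tf_\sigma(v,a)$ is the probability, given the market's trajectory, that a test agent of value $v$ entering at $\sigma-a$ is present at $\sigma$.

Let $P_\sigma$ be the larger of the two genders' total masses under $f_\sigma$, and let $\xi_\sigma=\|P_\sigma q_\sigma-f_\sigma\|_1$. Then
$$f_\sigma\le1/T,\qquad1\le P_\sigma\le\min\{\sigma,T\},\qquad P_{\sigma+1}\le P_\sigma+1.$$

The next two lemmas hold under the hypotheses of any of Theorems 3.2–3.4. They are proved in Appendix C, using Section 6.6.

**Lemma 6.1.** *$E\xi_t=O(T^{-5/2})$. The real agents entering in the window have expected average loss $O(1+E(v-u)^+)$ and expected average waiting time $O(1+Ea)$.*

**Lemma 6.2.** *For any function $H$ with values in $[0,B]$,*
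$$E\,H(v',a',v,a)\le E\Big[\Big(1+\frac m{2T}\Big)H(v,a,v',a')\Big]+O(BT^{-5/2}).$$

Taking $H=v(1-m/T)$ gives $EV=Eu\le Ev-Em/2+O(1)$. In the gender-blind case, shifting gives $EP_t=O(1+Ea)$, and Markov's inequality gives $EX_t(v)=D+O(Ea)$. Therefore
$$Em,\quad EP_t,\quad EX_t(v)\quad\text{are all }O(D+1).\tag{5}$$

### 6.1 Bounding the Loss

A small deficit at entry might conceal a gamble with large gains and large losses. The next lemma rules this out.

**Lemma 6.3.** $E(v-u)^+=O(D+1)$.

*Proof.* If $v-T<8$, the loss is at most $8+m$ by (4). Otherwise let $K$ be the largest power of $2$ with $8K\le v-T$. If $a\ge K$, the loss is at most $v-T+m\le17m$. By (5), it remains to consider the event $a<K$.

Let $\delta_j=(v-V_{t+j}(v,j))^+$, which is defined whether or not the agent is still present. By (1), this is a submartingale. A match at age $a$ gives at least $r_{t+a}(v,a)$, so its loss is at most the conditional expectation of $\delta_{a+1}$.

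Let $\kappa$ be the first power of $2$ with $\kappa\ge a+1$ such that $\delta_\kappa\le7\kappa$ or $\kappa=K$. Optional stopping and (3) give
$$E[(v-u)^+;a<K]\le E[\delta_\kappa;a<K]\le E\big[7\kappa+X_{t+K}(v-4K);\,a<K\big].$$
Since $v-T-4K\in[4K,12K)$, the map $v\mapsto v-4K$ is at most two-to-one. So the $X$ term is $O(D+1)$.

If $\kappa>2(a+1)$, then we did not stop at $k=\kappa/2$. Hence $\delta_k>7k$, and $X_{t+k}(v-4k)>k$ by (3). Shifting gives
$$E[\kappa;a<K]\le2E(a+1)+O\Big(\sum_{k=1,2,4,\dots}k\Pr[X_t(v)>k]\Big)=O(1+Ea+EX_t(v)).$$
Now apply (5). ∎

### 6.2 Bound on the Waiting Time

Agents with $V<T$ need separate treatment, because no entrant is as bad as what they expect. They could linger and dilute everyone else's proposals. We show that they match one another before this happens.

**Lemma 6.4.** $D=O(\Gamma+\sqrt T)$.

*Proof.* By (4), $D\le\Gamma+E(T-u)^+\le\Gamma+Em$. By Lemma 6.2, $Em\le Ea+Ea'=O(1+Ea)$. So it suffices to bound $Ea$.

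Let $\chi$ indicate that $V\ge T$, and put $y=(v'-T)(1-m/2T)$. Then $u-T\le y-m/2$ and $y\ge(v'-T)/2$. Lemma 6.2 gives $Ey\le E(v-T)+O(1)$. Also,
$$E[\chi(u-T)]=E[\max\{V,T\}-T]\ge E(v-T)-\Gamma.$$
Together these imply
$$E[\chi m]+E[(1-\chi)(v'-T)]\le2\Gamma+O(1).\tag{6}$$
This bounds the waiting time when $\chi=1$.

Let $h=\lceil T^{3/4}\rceil$. As $E[(1-\chi)(v-T)]\le\Gamma$, we have $\Pr[\chi=0]\le h/T+\Gamma/h$. Thus $h\Pr[\chi=0]=O(\Gamma+\sqrt T)$.

For each $k<h$ we have $a\le h+m\mathbf 1\{a\ge k\}$. By (4), $m\le(v-u)+(v'-T)$. If the agent is present at age $k$, the conditional expectation of $v-u$ is at most $\delta_k$. Averaging over $k<h$ and using (6),
$$Ea\le O(\Gamma+\sqrt T)+\frac1h\sum_{k<h}E[\delta_k;\ a\ge k,\ \delta_k\ge8h].\tag{7}$$

For $8h\le\lambda\le2T$, let $Q_t^\lambda$ be the mass under $f_t$, for one gender, of the types $(w,k)$ with $k<h$ and $V_t(w,k)\le w-\lambda$. Partition these types by value into $O(T/\lambda)$ cells of width at most $\lambda/2$. Such a type obtains at least $w-\lambda/2-2h>w-\lambda$ from any type in its cell. So types in the same cell accept each other.

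The mass that matches at step $t$ is therefore at least
$$\sum_{\text{cells }C}f_t(C)q_t(C)\ge\sum_C\frac{f_t(C)^2}{P_t}-\xi_t\ge\Omega\Big(\frac{\lambda\,(Q_t^\lambda)^2}{TP_t}\Big)-\xi_t .$$
Its expectation is $O(1)$ by shifting, since an agent matches at most once. By Cauchy–Schwarz, $EQ_t^\lambda=O(\sqrt{T\,EP_t/\lambda})$.

Summing over $\lambda=8h,16h,\dots$, the last term of (7) is
$$O\Big(\frac1h\sum_\lambda\lambda\,EQ_t^\lambda\Big)=O\Big(\frac Th\sqrt{EP_t}\Big)=O\big(T^{1/4}\sqrt{1+Ea}\big).$$
Solving (7) for $Ea$ gives $Ea=O(\Gamma+\sqrt T)$. ∎

### 6.3 Upper Bounds on the Surplus

**Lemma 6.5.** *Let $1\le s\le T/8$.*

*(a) In both kinds of equilibria, $E\sum_{j<s}S_{t+j}(v,j)=O(s)$.*

*(b) In a gender-blind equilibrium,*
$$E\sum_{j<s}S_t(v,j)\,\mathbf 1\{v\ge T+4s,\ V_t(v,j)\le v-6s\}=O(D+1).$$

*Proof.* (a) By (1), the left side equals $E[V_t(v,0)-V_{t+s}(v,s)]$. Values $v<T+4s$ contribute $O(s)$. For the other values, apply Lemma 4.2 at step $t+s$, and replace $I$ by $1$, as Lemma 4.1 permits.

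The laws of $(t,v)$ and $(t+s,v-4s)$ are at total variation distance $O(s/T)$. So the terms $V_t(v,0)$ and $V_{t+s}(v-4s,0)$ differ by $O(s)$ in expectation. After shifting, what remains is
$$O\big(E[V_t(v,k)-V_t(v,k+s)]\big),$$
where we may choose any $k\le T/4$. The sum of these differences over $k$ telescopes to at most $2Ts$. Hence one of them is $O(s)$.

(b) Fix $v\ge T+4s$ and a step $\sigma$. For those $0\le j\le s$ with $\sigma-s+j\ge1$, let
$$Z_j=v-6s-V_{\sigma-s+j}(v,j).$$
By (1), the conditional expectation of $Z_{j+1}$ is $Z_j+S_{\sigma-s+j}(v,j)$. By convexity,
$$EZ_{j+1}^+\ge EZ_j^++E\big[S_{\sigma-s+j}(v,j)\mathbf 1\{Z_j\ge0\}\big].$$
So these surplus terms sum to at most $EZ_s^+$, which is at most $EX_\sigma(v-4s)$ by (3). Each pair $(t,j)$ occurs for exactly one $\sigma$, namely $\sigma=t+s-j$. Shifting and (5) complete the proof. ∎

### 6.4 Lower Bound on the Young Population

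We next show that young agents of most values are present in the pool. To leave quickly, an agent must take an old partner, obtain a large surplus, or meet someone very close to his reservation utility. Each of these is rare.

Given $0<\beta\le1/4$ and $A\ge1$, call $(g,v)$ *stocked* at step $t$ if
$$\sum_{b\le\beta A}q_t(g,v,b)\ge\frac{\beta}{4T}.$$

**Lemma 6.6.** *In both kinds of equilibria, the probability that $(g,v)$ is not stocked at $t$ is*
$$O\Big(\frac{\beta^2A^2}T+\frac1{\sqrt T}+\Pr[P_t>A]+\Pr[\text{the test agent matches and }a'\ge A]\Big).$$

*Proof.* Let $\eta=T/(100\beta A)$. We may assume $\eta\ge1$, as otherwise the bound is trivial. Call a match *ordinary* if the partner's age is below $A$ and the agent's surplus $u-r$ is below $\eta$.

For an agent of age at most $\beta A\le T/100$, at most $10A\eta$ types can give an ordinary match at any one step. Indeed, there are at most $2A$ relevant ages up to $T/2$, each with at most $3\eta$ suitable values. Ages above $T/2$ matter only if $T<2A$, and then each of the $T$ values has at most $2\eta$ suitable ages. Since $f\le1/T$, the probability of an ordinary match at step $\sigma$ is at most
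$$\frac{1/(10\beta)+\xi_\sigma}{P_\sigma}.\tag{8}$$

Let $\psi_\sigma$ be the probability, given the market's trajectory, that a test agent $(g,v)$ entering at $\sigma$ makes a non-ordinary match in his first $\lfloor\beta A\rfloor$ steps. By Lemma 6.5(a) and Markov's inequality,
$$E\psi_t\le O(\beta A/\eta)+\Pr[\text{the test agent matches and }a'\ge A].\tag{9}$$

Suppose that $P_t\le A$ and $\sum_{t-T<\sigma\le t}\xi_\sigma\le1/(4T)$. By Lemma 6.1, the second condition fails with probability $O(1/\sqrt T)$. Consider the $s=\lfloor\beta P_t\rfloor+1$ steps ending at $t$. Throughout them, $P_\sigma\ge3P_t/4$. By (8), an agent entering in one of them makes an ordinary match before step $t$ with probability at most $\frac43\cdot\frac1{10}+\frac1{4T}\le\frac14$.

If the average of $\psi$ over these $s$ steps is at most $1/4$, it follows that $\sum_{b<s}f_t(g,v,b)\ge s/(2T)$. Then
$$\sum_{b<s}q_t(g,v,b)\ge\frac{s}{4TP_t}\ge\frac\beta{4T},$$
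so $(g,v)$ is stocked.

Finally, fix $g$, $v$ and the trajectory. Call a run of at most $T$ steps *heavy* if $\psi$ averages more than $1/4$ on it. Any finite set of right endpoints of heavy runs can be covered by disjoint heavy runs, chosen greedily from the right. On each heavy run, $\sum\pi_\sigma=O(\sum\pi_\sigma\psi_\sigma)$. So $t$ ends a heavy run with probability $O(E\psi_t)$, and (9) finishes the proof. ∎

### 6.5 Bound on the Deficit

If a stocked value has a large deficit, then its agents offer a large surplus to everyone somewhat below them. Lemma 6.5(b) limits how often this can happen.

**Lemma 6.7.** *If $\lambda=R\sqrt T\le T$ and $R\ge16$, then*
$$\lambda\Pr\big[v-\max\{V,T\}\ge\lambda\big]=O\big(R^{-1/5}(D+\sqrt T)+\lambda/\sqrt T\big).$$

*Proof.* Take $\beta=R^{-9/5}$, $A=R^{1/5}\lambda$ and $s=\lfloor\lambda/16\rfloor$. Then $\beta A\le s$ and $\beta^2A^2/T=R^{-6/5}$. By Lemma 6.6, (5) and Markov's inequality, $\lambda\Pr[v\text{ is not stocked}]$ satisfies the claimed bound.

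Now suppose that $v$ is stocked at $t$, that $v\ge T+\lambda$, and that $V_t(v,0)\le v-\lambda$. Consider any type $(w,j)$ with $v-\lambda/4<w\le v$ and $j<s$. By Lemma 4.1,
$$V_t(w,j)\le v-\lambda\le w-6s.$$
Also $w\ge T+4s$. So this type is counted in Lemma 6.5(b).

A type $(v,b)$ with $b\le s$ has reservation utility at most $v-\lambda$. It obtains at least $w-2s>v-\lambda$ from $(w,j)$, so it accepts. In return, $(w,j)$ obtains surplus at least $\lambda-2s\ge\lambda/2$. Thus partners of value $v$ contribute at least $\lambda\beta/(8T)$ to $S_t(w,j)$.

There are $\Omega(\lambda^2)$ such types $(w,j)$, and the contributions of different values $v$ add. Lemma 6.5(b) yields
$$\frac{\lambda^3\beta}T\,\Pr\big[v\text{ is stocked and }v-\max\{V,T\}\ge\lambda\big]=O(D+1).$$
Since $\lambda^3\beta/T=\lambda R^{1/5}$, the lemma follows. ∎

*Proof of Theorems 3.2 and 3.3.* Let $R_0\ge16$. Summing Lemma 6.7 over $R=R_0,2R_0,4R_0,\dots$ up to $\sqrt T$ gives
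$$\Gamma=O\big(R_0\sqrt T+R_0^{-1/5}D\big).$$
By Lemma 6.4, $D\le C(R_0\sqrt T+R_0^{-1/5}D)$, where $C$ does not depend on $R_0$. Choose a constant $R_0$ with $CR_0^{-1/5}\le1/2$. Then $D=O(\sqrt T)$. Lemma 6.3, (5) and Lemma 6.1 give both conclusions. ∎

### 6.6 Bound on Imbalance

This section supplies the estimate behind Lemma 6.1. Here a type is a pair $(v,a)$. Let $d_\sigma(\theta)$ be the number of men of type $\theta$ minus the number of women.

**Lemma 6.8.** *In a gender-blind equilibrium, $E\|d_\sigma\|_1=O(nT^{-7/2})$. This holds for all $\sigma$ if the pool starts empty, and for $\sigma\ge T^{11}/4$ otherwise.*

The expected number of matches between men of type $\theta$ and women of type $\theta'$ is the product of their counts times $\mu_\sigma(\theta,\theta')/M_\sigma$. Subtracting the same expression with the genders exchanged shows that the expected imbalance left in type $\theta$ after matching is
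$$(1-p_\sigma(\theta))\,d_\sigma(\theta)+q_\sigma(\theta)\sum_{\theta'}\mu_\sigma(\theta',\theta)\,d_\sigma(\theta').\tag{10}$$

This is the transition rule of a *token* carried by a test agent. When the holder matches, the token passes to a new test agent of the partner's type, who ages by one and continues searching. The token disappears when its holder reaches age $T$.

**Claim 6.9.** *From any step, history and type, the token's expected lifetime is $O(T^{10})$.*

*Proof.* Define the *potential* of a match to be
$$vv'(T-\max\{a,a'\})=vT\,u(\theta,\theta')=v'T\,u(\theta',\theta).$$
It is an integer in $[1,4T^3]$. Let $\Pi_k$ be the potential of the token's $k$th match, with $\Pi_k=0$ if there is none.

Suppose the $k$th match passes the token from $\theta$ to $\theta'$ at step $\sigma$. The conditional expectation of $\Pi_{k+1}$ is then $v'T\,r_\sigma(\theta')$. This is at most $\Pi_k$, because $\theta'$ accepted $\theta$. So $(\Pi_k)$ is a supermartingale. The expected increments of $(4T^3-\Pi_k)^2$ are at least $\Pr[\Pi_{k+1}\ne\Pi_k]$. Hence the potential changes at most $16T^6$ times in expectation.

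It now suffices to prove the following: from any state, with probability $\Omega(T^{-3})$, the potential changes or the token disappears within $5T$ steps.

Call a step *tame* if no type has more than $2n/T$ agents. By a Chernoff bound, each of the following holds except with exponentially small probability: a tame step is followed by $T$ more; and, from any state, the steps between $T$ and $5T$ ahead are tame. Fix an integer $c\in[1,4T^3]$.

*Step 1: a holder may miss his chances at potential $c$.* Let $\sigma$ be tame, and let a test agent of positive age start searching at step $\sigma+1$. For each later step $j$, let $G_j$ be an $\mathcal F_j$-measurable set of types containing at most one age for each value. Call a partner *special* if she gives potential $c$, and either is at least as old as he is or has her type in $G_j$. We show that, with probability at least $1/(20T)$, the next $T$ steps are tame and he is never proposed a special partner.

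Condition on a trajectory in which these steps are tame. Let $B_j$ count the agents in the pool at step $j$ who are at least as old as he is and would give potential $c$ at step $j$ or later. Each does so at just one step, and no entrant joins this group. So at most $B_j-B_{j+1}$ of them are special at step $j$. Among younger partners, $c$ determines the value, so at most $2n/T$ are special.

The $n$ entrants are younger than he is, so $2M_j\ge n+B_j$. He therefore avoids special partners at step $j$ with probability at least
$$1-\frac{B_j-B_{j+1}+2n/T}{n+B_j}\ge\Big(1-\frac2T\Big)\frac{n+B_{j+1}}{n+B_j}.$$
The product telescopes. As $n+B_{\sigma+1}\le2nT$, it is at least $1/(16T)$. This proves Step 1.

*Step 2: few types are nearly certain to obtain $c$.* Let $\varepsilon=1/(400T^2)$. Call $(v,a)$ *stuck* at step $\sigma$ if, given $\mathcal F_\sigma$, a test agent starting from $(v,a+1)$ at step $\sigma+1$ obtains potential $c$ with probability at least $1-\varepsilon$. In that case
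$$|vT\,r_\sigma(v,a)-c|\le4T^3\varepsilon=T/100.\tag{11}$$

Suppose $\sigma$ is tame. By Step 1 with every $G_j$ empty, this agent matches a strictly younger partner with probability at least $1/(20T)-\varepsilon\ge1/(40T)$. A younger agent of the same value can copy all his matches, and gains at least $1$ on this event. So for $b<a$,
$$vT\,r_\sigma(v,b)\ge vT\,r_\sigma(v,a)+T/40.$$
By (11), at a tame step each value has at most one stuck age.

*Step 3: the potential changes.* Wait $T$ steps, and consider the token's next match, unless it disappears first. Except with exponentially small probability, this match occurs at a tame step. Let $c$ be its potential. Apply Step 1 to the new holder, taking $G_j$ to be the set of stuck types if $j$ is tame, and empty otherwise.

With probability at least $1/(20T)$, he either ages out, matches at a potential other than $c$, or passes the token to a type that is not stuck. In the last case, the following potential differs from $c$ with probability at least $\varepsilon$. All this takes at most $5T$ steps and has probability $\Omega(T^{-3})$. ∎

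*Proof of Lemma 6.8.* By (10), $d_{\sigma+1}=\mathcal K_\sigma d_\sigma+\zeta_{\sigma+1}$. Here $\mathcal K_\sigma$ is the token's transition matrix, and $\zeta_{\sigma+1}$ collects the deviations of the entry and match counts from their conditional means.

Agents of the same gender and type draw partners without replacement, so their match indicators have nonpositive covariances. When no initial agents are present, each of the $O(T^2)$ deviations therefore has mean square $O(n/T)$. Hence
$$E\|\zeta_\sigma\|_1=O(T^{3/2}\sqrt n)=O(nT^{-27/2}).\tag{12}$$
In the continuum, $\zeta_\sigma=0$.

By Claim 6.9 and Markov's inequality, from any history the token survives $k$ more steps with probability at most $2e^{-\Omega(k/T^{10})}$. Unroll the recursion, and condition the term coming from $\zeta_j$ on $\mathcal F_j$. For an empty start this gives
$$E\|d_\sigma\|_1\le\sum_{j\le\sigma}2e^{-\Omega((\sigma-j)/T^{10})}E\|\zeta_j\|_1=O(nT^{-7/2}).$$
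For an arbitrary start, unroll only back to step $T+1$, when the initial agents have left and $\|d_{T+1}\|_1\le nT$. For $\sigma\ge T^{11}/4$, this adds at most $2nTe^{-\Omega(T)}$. ∎

## 7 Upper Bound on the Loss in an Informed Equilibrium

Without symmetry, a man's deficit may simply be a woman's gain. We therefore bound the number of blocking pairs, and deduce the loss from that.

*Proof of Theorem 3.4.* Let $\mathcal B_t$ be the set of pairs of values $(v,w)$ with
$$w>V_t(\text{man},v,0)\quad\text{and}\quad v>V_t(\text{woman},w,0).$$
We first show that $E|\mathcal B_t|=O(T^{9/5})$.

Apply Lemma 6.6 with $A=T$ and $\beta=T^{-3/5}$. Its last two terms vanish, so the expected fraction of unstocked values is $O(T^{-1/5})$. Discard the pairs in which $(\text{woman},w)$ is not stocked. Let $h=2T^{2/5}$, and also discard the $O(Th)$ pairs in which either inequality has margin at most $h$.

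Suppose that $k$ pairs $(v,w)$ remain for a given $v$. The women of these values with age at most $\beta A$ accept a new man of value $v$. Taken in increasing order, these values give him surpluses of at least $0,1,\dots,k-1$. So
$$S_t(\text{man},v,0)\ge\beta k(k-1)/(8T).$$
Lemma 6.5(a) with $s=1$ gives $Ek=O(\sqrt{T/\beta})=O(T^{4/5})$, as required.

Now rescale: let $x=(v-T)/T$, $y=(u-T)^+/T$, $z=(V-T)^+/T$ and $\rho=T^{-1/5}$. Consider a rescaled pair $(x_1,x_2)$ outside $\mathcal B_t$. Either $x_2$ is at most the man's $z$, or $x_1$ is at most the woman's $z$.

The functions $1$ and $x_1+x_2$ both have average $1-O(1/T)$ over all pairs. Summing each of them over $\mathcal B_t$ and over these two regions gives
$$2Ez\ge1-O(\rho),\qquad E[2xz+z^2]\ge1-O(\rho).$$
Since $z$ is at most the conditional expectation of $y$ at entry, Jensen's inequality gives
$$Ey\ge\tfrac12-O(\rho),\qquad E[2xy+y^2]\ge1-O(\rho).\tag{13}$$

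By (4), $y\le((v'-T-m)/T)^+$. For $0\le\gamma\le1$ and $j\in\{1,2\}$, apply Lemma 6.2 to $H=((x-m/T-\gamma)^+)^j$. As $(1+m/2T)H\le((x-\gamma)^+)^j$, we obtain
$$E\big((y-\gamma)^+\big)^j\le\frac{(1-\gamma)^{j+1}}{j+1}+O(\rho).\tag{14}$$
In particular $Ey^2\le1/3+O(\rho)$. With (13), this yields
$$E(x-y)^2=Ex^2+2Ey^2-E[2xy+y^2]=O(\rho).$$

Next take $\gamma=\Pr[y=0]$. Since $y\le(y-\gamma)^++\gamma\mathbf 1\{y>0\}$, (13) and (14) give
$$\tfrac12-O(\rho)\le\tfrac12(1-\gamma)^2+\gamma(1-\gamma)=\tfrac12-\tfrac12\gamma^2 .$$
So $\gamma=O(\sqrt\rho)$. Finally, $(v-u)^+\le T(|x-y|+\mathbf 1\{y=0\})$. Hence $E(v-u)^+=O(T\sqrt\rho)=O(T^{9/10})$, and Lemma 6.1 completes the proof. ∎

## 8 Open Problems

- In the original units, the loss of the worst informed equilibrium lies between order $T^{3/2}$ and order $T^{19/10}$. Can an equilibrium in which the advantage swings between the two sides be polynomially worse than the optimum?
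- The condition $n\ge T^{30}$ comes mostly from Claim 6.9, which we have not optimized. How thin can the market be before selfish search becomes costly?
- Our agents neglect their own influence on the market. If individual histories are observed, agents could reward and punish one another. We do not know the price of anarchy of that game.

## A Deferred Proof from Section 2

*Existence of equilibria.* We use the Kakutani–Fan–Glicksberg theorem: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided its graph is closed and its values are nonempty and convex.

In the finite model, consider the rules $\alpha$ that depend on the history only through the current pool, and on $\theta'$ only through $u(\theta,\theta')$. In the gender-blind case, also require independence of gender. Only finitely many pools are reachable, so these rules form a compact convex set.

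The pool's transition probabilities are continuous in $\alpha$. By downward induction on age in (1), so is $r$. Map $\alpha$ to the set of rules in our class that accept above this $r$ and reject below it. This correspondence satisfies the hypotheses, and a fixed point is an equilibrium.

In the continuum, apply the same argument to deterministic sequences $(\alpha_t)_{t\ge1}$ with the product topology. Each $r_t$ depends continuously on finitely many coordinates. ∎

## B Deferred Proofs from Section 4

*Proof of Lemma 4.1.* Use downward induction on age, starting from $V(v,T)=0$. The claim for $V$ at the next age gives the claim for $r$.

Raising an agent's value or lowering his age weakly increases both $u(\theta,\theta')$ and $u(\theta',\theta)$. It therefore weakly increases $\alpha_t(\theta',\theta)$. The expression for $V_t$ in (1) is nondecreasing in $u$ and $\alpha$. It is also nondecreasing in $r$, since $\sum_{\theta'}q_t(\theta')\le1$. ∎

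*Proof of Lemma 4.2.* For $j<k$ and any partner age $b$,
$$v\,(T-\max\{s+j,b\})\ge(v-4s)(T-\max\{j,b\}).$$
This is clear if $b\ge s+j$. Otherwise the left side is at least $v(T-j)-2Ts$, which is at least $(v-4s)(T-j)$ because $j\le T/2$.

So every partner is at least as likely to accept $(v,s+j)$ as $(v-4s,j)$. By randomizing his decisions, the older agent can make exactly the newcomer's matches for $k$ steps. Each such match gives him at most $2s$ less than it gives the newcomer.

If no match occurs, he then plays optimally and obtains $V_{t+k}(v,k+s)$. The newcomer obtains $V_{t+k}(v-4s,k)\le V_{t+k}(v,k)$. Since $V_t(v,s)$ is at least the payoff of this strategy, the lemma follows. ∎

## C Deferred Proofs from Section 6

*Proof of Lemma 6.1.* Here types include gender. Let $e_\sigma=N_\sigma-\frac n2f_\sigma$. Let $\Delta_\sigma=\|d_\sigma\|_1$ in the gender-blind case, and $\Delta_\sigma=0$ in the informed case. A real agent's proposal law is within $\Delta_\sigma/(2M_\sigma)$ of $q_\sigma$ in $\ell_1$, and there are at most $2M_\sigma$ agents.

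Thus $e_{\sigma+1}(g,v,a+1)$ equals $(1-p_\sigma(g,v,a))\,e_\sigma(g,v,a)$ plus a bias and a sampling deviation. At age $0$, $e$ is a sampling deviation. In each step the biases have total size at most $\Delta_\sigma$, and the deviations obey the bound in (12). A cohort stays for at most $T$ steps, so Lemma 6.8 gives
$$E\|e_\sigma\|_1=O(nT^{-5/2}).$$
This holds for all $\sigma$ after an empty start, and for $\sigma\ge T^{11}/2$ otherwise.

Since $|P_\sigma-2M_\sigma/n|\le2\|e_\sigma\|_1/n$, we have
$$\|P_\sigma N_\sigma/M_\sigma-f_\sigma\|_1\le6\|e_\sigma\|_1/n.$$
In the gender-blind case $f_\sigma$ is the same for both genders, so averaging over genders does not increase this norm. In both cases, then, $\xi_\sigma\le6\|e_\sigma\|_1/n$. In Theorem 3.3, the steps before $T^{11}/2$ have exponentially small weight under $\pi$, and $\xi_\sigma\le4T$ always. Hence $E\xi_t=O(T^{-5/2})$.

Now compare the real entrants in the window with $n$ test agents per step, of uniform gender and value. At step $\sigma$, the expected total losses incurred by the two groups differ by at most $2T\,E[\|e_\sigma\|_1+\Delta_\sigma]$. Their expected numbers in the pool differ by at most $E\|e_\sigma\|_1$. Summing over the $2T$ relevant steps and dividing by $nT$, the average losses and waiting times differ by $o(1)$. As $\pi_t=\Omega(1/T)$ on the window, the lemma follows. ∎

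The same estimate justifies the remark after Theorem 3.2. Replacing $q_\sigma$ by $N_\sigma/M_\sigma$ changes the expected payoff of any acceptance rule by at most $2T\sum_\sigma E\Delta_\sigma/n=O(T^{-3/2})$, where the sum is over one lifetime. In the original units this is $O(1/\sqrt T)$.

*Proof of Lemma 6.2.* If the test agent never matches, exchanging the arguments of $H$ changes nothing. On the event that he matches, the probability that he does so at step $\sigma$, as type $\theta$ and with type $\theta'$, is
$$\tfrac12\,\pi_{\sigma-a}\,E\big[f_\sigma(\theta)\,q_\sigma(\theta')\,\mu_\sigma(\theta,\theta')\big].$$
Replace $q_\sigma$ by $f_\sigma/P_\sigma$. By Lemma 6.1, this changes these probabilities by $O(E\xi_t)=O(T^{-5/2})$ in total.

The resulting expression is symmetric in $\theta$ and $\theta'$, apart from the factor $\pi_{\sigma-a}$. Exchanging the two types multiplies that factor by at most $e^{|a-a'|/4T}\le1+m/2T$. Restoring $q_\sigma$ costs another $O(T^{-5/2})$ in total probability, which proves the lemma. ∎
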